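# Federated Causal Inference: The $d^2/n$-Bit Price of Going beyond Meta-Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the Average Treatment Effect (ATE) from $K$ randomized trials of one population, with $n$ participants in total and $d=o(n)$ covariates, when individual data cannot be shared. For linear outcome models, Khellaf, Bellet and Josse showed that meta-analysis loses precision when treatment probabilities differ across trials, and that exchanging order $d$ numbers restores the pooled-data variance. We determine how much communication this takes. Beyond $O(\log n)$ bits for ordinary summaries, and outside an explicit degenerate case, a budget of $B$ bits achieves the pooled variance if and only if $B\gg d^2/n$. One round suffices, while the lower bound covers any number of rounds. In general, the optimal excess variance has order $1/(1+nB/d^2)$, and we find its exact value when $B\ll d^2/n$. When $d=o(\sqrt n)$, averaging one suitably corrected number per trial already matches the pooled analysis.

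## 1 INTRODUCTION

Evidence on a treatment usually comes from several Randomized Controlled Trials (RCTs), each analyzed with a regression adjustment for baseline covariates. A single regression on all participants would use this evidence fully, but patient records often cannot leave the institutions that hold them.

Meta-analysis avoids the difficulty by averaging one estimate of the Average Treatment Effect (ATE) per study. *Federated causal inference* lets the studies exchange more, such as regression coefficients or gradients. Khellaf, Bellet and Josse (2025a), henceforth KBJ, compared the two approaches for trials of a common population with linear outcomes. Their main result (Theorem 2) orders the asymptotic variances as

$$V_{\rm pool}=V_{\rm fed}\le V_{\text{Meta-IVW}}\le V_{\text{Meta-SW}}. \tag{1}$$

Here IVW and SW stand for inverse variance and sample size weighting. Meta-analysis costs $O(1)$ floats per study, whereas the cheapest of their federated estimators costs order $d$ floats over two rounds. The ordering concerns particular estimators, so it leaves open whether the extra communication is necessary.

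**Contributions.** We replace (1) by a comparison over all communication protocols, valid for every dimension $d=o(n)$.

1. We construct a one-round estimator that attains $V_{\rm pool}$ with any budget $B\gg d^2/n$, plus $O(\log n)$ bits. For example, if $d=n^{2/3}$, slightly more than $\sqrt d$ bits replace order $d$ floats.
2. We prove that no protocol improves on this order, however many rounds it uses. The upper and lower bounds lie on one explicit variance curve and differ only by a constant factor in the budget (Theorem 2).
3. For $B\ll d^2/n$, we find the exact optimal variance. It is attained by an arm-level meta-analysis and can be much smaller than $V_{\text{Meta-IVW}}$.
4. If the server may only add up one real number per study, we show that $V_{\rm pool}$ is attainable for $d\ll\sqrt n$ and, in general, unattainable for $d\gg\sqrt n$ (Theorem 1).

**Related work.** The closest result is that of KBJ, whose one-shot estimators build on Xiong et al. (2023). Lin and Zeng (2010) studied the efficiency of meta-analysis, including when studies share nuisance parameters. Liu, Liu and Xie (2015) recover full efficiency by combining parameter vectors. Recent federated methods cover heterogeneous or observational studies (Guo et al., 2024; Li and Duan, 2024; Khellaf et al., 2025b), and also exchange fitted models or vector summaries. We know of no earlier protocol that attains $V_{\rm pool}$ in the model of KBJ with communication sublinear in $d$, and of no communication lower bound for that task. Lower bounds for a whole parameter vector (Duchi et al., 2014; Braverman et al., 2016) do not apply to the scalar ATE.

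Several of our tools come from other fields. Making parties agree on a rounded value through shared randomness is correlated sampling (Broder, 1997; Holenstein, 2007). It also underlies replicable estimation (Impagliazzo et al., 2022), where agreeing on a $d$-dimensional mean takes order $d^2$ samples (Bun et al., 2023; Hopkins et al., 2024). This explains the scale $\sqrt n$ in Theorem 1. To pass that scale, we combine many coarse agreements using quantized random phases, in the spirit of Rahimi and Recht (2007) and Raginsky and Lazebnik (2009).

Our lower bound adds a second-order term to the van Trees argument (Gill and Levit, 1995). We control that term with an infinitesimal form of an inequality of Hadar et al. (2019), which is related to the Gap-Hamming bound of Chakrabarti and Regev (2012). Szabó et al. (2023) previously derived limits of meta-analysis from communication bounds, for testing problems.

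## 2 GENERAL FRAMEWORK

**Notations.** There are $K\ge2$ studies, with $K$ fixed. Participant $i$ has a study $H_i$, a treatment $W_i\in\{0,1\}$, a column of covariates $X_i\in\mathbb R^d$ and an outcome $Y_i$. Study $k$ has $n_k$ participants, of whom $n_k^{(w)}$ are in arm $w$. Its covariate mean is $\bar X_k$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $x\ll y$ for $x=o(y)$.

We condition on memberships and treatments, and regard the cell sizes as public. As holds almost surely in the Bernoulli design of KBJ, we assume

$$n_k/n\to\rho_k>0,\qquad \hat p_k=n_k^{(1)}/n_k\to p_k\in(0,1).$$

Let $\hat p=\sum_k n_k^{(1)}/n$, $p=\sum_k\rho_kp_k$ and $q=\min_k\rho_k\min(p_k,1-p_k)$.

**Average treatment effect in $K$ RCTs.** Participants are independent. The covariates have a common law with unknown mean $\mu$ and covariance $\Sigma$. The law of $Y$ given $(X,W)$ is the same in every study. In arm $w$,

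$$Y_i=\psi^{(w)}+(X_i-\mu)^\top\beta^{(w)}+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,\quad \mathbb E(\varepsilon_i^2\mid X_i)=\sigma^2. \tag{2}$$

This is the homogeneous model of KBJ, parametrized by the arm means. Put $\psi=(\psi^{(0)},\psi^{(1)})^\top$, $\beta=(\beta^{(0)},\beta^{(1)})\in\mathbb R^{d\times2}$ and $a=(-1,1)^\top$. The ATE is $\tau=a^\top\psi$.

The law may vary with $n$. Fix dimensions $2\le d=o(n)$, constants $\Lambda\ge3$ and $\sigma^2\in(0,\Lambda]$, and a positive semidefinite $2\times2$ matrix $G$.

**Condition 1 (Regular Sequence of Laws).** We have $\beta^\top\Sigma\beta\to G$. For every $n$, the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and

$$|\psi^{(w)}|\le\Lambda,\qquad \mathbb E(\varepsilon^4\mid X)\le\Lambda\sigma^4,\qquad \mathbb E\big(v^\top(X-\mu)\big)^4\le\Lambda\|v\|_\Sigma^4\quad\text{for all }v.$$

**Definition 1 (Worst-Case Asymptotic Variance).**

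$$\mathbb V^\infty(\hat\tau)=\sup_{M>0}\ \sup_{\text{regular sequences}}\ \limsup_{n\to\infty}\ \mathbb E\min\{n(\hat\tau-\tau)^2,M\}.$$

If $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,V)$ along every regular sequence, then $\mathbb V^\infty(\hat\tau)=V$. Our variances are thus $n$ times those tabulated by KBJ.

**Definition 2 (Protocol).** The studies and the server share a random seed that is independent of the data. The studies publish at most $B$ bits in total, one at a time. The seed and the previous bits determine which study speaks next. Its bit may also depend on its own data and private randomness. The estimate is a function of the seed and the transcript $\Pi$.

This definition allows any number of rounds. It also allows free messages from the server, since these are functions of the seed and the previous bits.

**Condition 2 (Budget).** We have $B\ge20K\log_2n$ and $nB/d^2\to\kappa\in[0,\infty]$.

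The first requirement lets each study send a few numbers to accuracy $1/n$.

## 3 HOMOGENEOUS POPULATION

Each study fits an ordinary least squares (OLS) regression with intercept in each arm. Let $\hat\beta_k^{(w)}$ be the slope, and let $\hat\psi_k^{(w)}$ be the average prediction of this regression over all $n_k$ participants. The local G-formula estimate is $\hat\tau_k=a^\top\hat\psi_k$. The same construction on the pooled data gives $\hat\tau_{\rm pool}$. Any quantity left undefined by a singular matrix is set to zero.

With $D_k=\sigma^2\operatorname{diag}\big(1/(1-p_k),1/p_k\big)$ and $V_k=a^\top(D_k+G)a$, the variances in (1) are

$$V_{\rm pool}=\frac{\sigma^2}{p(1-p)}+a^\top Ga,\qquad V_{\text{Meta-IVW}}=\Big(\sum_k\frac{\rho_k}{V_k}\Big)^{-1},\qquad V_{\text{Meta-SW}}=\sum_k\rho_kV_k.$$

Our results use a curve of variances indexed by $\gamma\in[0,\infty]$, which plays the role of a normalized budget. Let $G_\gamma=G(I+\gamma G)^{-1}$, with $G_\infty=0$, and set

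$$\Omega_\gamma=\Big(\sum_k\rho_k(D_k+G_\gamma)^{-1}\Big)^{-1},\qquad \mathcal V(\gamma)=a^\top(\Omega_\gamma+G-G_\gamma)a. \tag{3}$$

The associated weights in $\mathbb R^2$ are

$$c_k=(D_k+G_\gamma)^{-1}\Omega_\gamma a,\qquad b_k=a+(I+\gamma G)^{-1}(c_k-a), \tag{4}$$

with $b_k=a$ when $\gamma=\infty$.

**Proposition 1 (proof in Appendix B.1).** The function $\mathcal V$ is nonincreasing, and

$$V_{\rm pool}=\mathcal V(\infty)\le\mathcal V(0)\le V_{\text{Meta-IVW}}\le V_{\text{Meta-SW}}.$$

For $0<\gamma<\infty$,

$$\frac{\mathcal V(0)-V_{\rm pool}}{1+\gamma\|G\|}\le\mathcal V(\gamma)-V_{\rm pool}\le\frac{\sum_k\rho_k(p_k-p)^2}{\gamma\,p^2(1-p)^2}. \tag{5}$$

Moreover, $\mathcal V(0)>V_{\rm pool}$ if and only if

$$\text{the }p_k\text{ are not all equal and }\lim_n\big\|p\beta^{(0)}+(1-p)\beta^{(1)}\big\|_\Sigma>0. \tag{6}$$

### 3.1 Definition of the Estimators

#### 3.1.1 Arm-Level Meta-Analysis Estimator

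Each study sends the pair $\hat\psi_k$. Study 1 also sends $\hat G=\hat\beta_1^\top\hat\Sigma_1\hat\beta_1$, where $\hat\Sigma_1$ is its empirical covariance matrix, and the mean squared residual $\hat\sigma^2$ of its treated arm. Each of these $2K+4$ numbers is clipped to $[-n,n]$ and rounded to a multiple of $1/n$. We call them the *basic summaries*.

For a given $\gamma$, the server obtains weights $\hat c_k,\hat b_k$ by substituting $n_k/n$, $\hat p_k$, $\hat\sigma^2$ and $\hat G$ into (3) and (4).

**Definition 3 (Meta-Analysis - Arm-Level Aggregation).** With $\gamma=0$,

$$\hat\tau_{\text{Meta-Arm}}=\sum_k\frac{n_k}{n}\,\hat c_k^\top\hat\psi_k.$$

This is the classical fixed-effect bivariate meta-analysis (van Houwelingen et al., 2002), applied to the adjusted arm means. What is new is its optimality among all protocols with a small budget.

#### 3.1.2 Anchored Meta-Analysis Estimator

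The pooled analysis compares treated participants of one study with controls of another, and corrects for the chance imbalance $\beta^\top(\bar X_k-\bar X_1)$ between studies. Sending $\hat\beta_k^\top\bar X_k$ does not reveal this imbalance, because the error $(\hat\beta_k-\hat\beta_1)^\top\mu$ is not negligible. That error disappears if all studies use exactly the same approximate slope. The seed lets them choose one without communicating.

**Definition 4 (Anchor).** From the seed, draw a unit-rate Poisson process on $\mathbb R^d\times[0,\infty)$, viewed as locations and times. Give each point an independent uniform phase in $[0,2\pi)$. For $v\in\mathbb R^d$, take the earliest point located within distance $s\sqrt{d+2}$ of $v$. Its location $A(v)$ is the *anchor* of $v$ at scale $s$, and its phase is $\phi(v)$.

**Definition 5 (Meta-Analysis - Anchored Aggregation).** Let $A_k^{(w)}=A(\hat\beta_k^{(w)})$ at scale $s=n^{-1/4}$. Study $k$ reports

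$$\tilde\tau_k=\hat\tau_k+(\hat p_k-\hat p)\left[\frac{\hat\psi_k^{(1)}-\bar X_k^\top A_k^{(1)}}{\hat p}+\frac{\hat\psi_k^{(0)}-\bar X_k^\top A_k^{(0)}}{1-\hat p}\right],$$

and the server returns $\hat\tau_{\text{Meta-Anc}}=\sum_k(n_k/n)\tilde\tau_k$.

**Theorem 1 (proof in Appendices B.3 and B.7).** Under Condition 1:

(i) If $d\ll\sqrt n$, then $\hat\tau_{\text{Meta-Anc}}=\hat\tau_{\rm pool}+o_P(n^{-1/2})$ and $\sqrt n(\hat\tau_{\text{Meta-Anc}}-\tau)\to\mathcal N(0,V_{\rm pool})$.

(ii) If $d\gg\sqrt n$, then $\mathbb V^\infty(\sum_kT_k)\ge\mathcal V(0)$ whenever each $T_k$ is a real function of the seed and the data of study $k$.

KBJ prove that Meta-IVW is the best weighted average of the $\hat\tau_k$. Part (i) is compatible with this, because the $\tilde\tau_k$ are individually biased, with biases that cancel in the average.

**Remark 1.** If $d\ll n^{1/3}$, part (i) also holds when the anchor is obtained by rounding to a shared, uniformly shifted grid of mesh $n^{-1/6}$. This takes $O(d)$ operations (see Appendix B.3).

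#### 3.1.3 Sketch-based Federated Estimator

When $d\gg\sqrt n$, an anchor coarse enough to be shared is too far from the true slope. We therefore use many independent coarse anchors and spend two bits on each. Set

$$m=\Big\lfloor\frac B{8K}\Big\rfloor,\quad d_*=\max(d,\,n^{1/2}m^{1/4}),\quad R^2=\frac{16\Lambda^2d_*}{qn},\quad s=4R,\quad \omega=\frac1{8R^2}. \tag{7}$$

**Step 1. Local sketches:** For each arm $w$ and each $j\le m$, the seed provides an independent copy $(A,\phi)$ of Definition 4 at scale $s$. Using this copy, study $k$ computes the angle

$$\Phi_{k,j}^{(w)}=\phi(\hat\beta_k^{(w)})+\omega\,\bar X_k^\top A(\hat\beta_k^{(w)}).$$

It privately draws two signs with means $\cos\Phi_{k,j}^{(w)}$ and $\sin\Phi_{k,j}^{(w)}$, and uses them as the real and imaginary parts of $z_{k,j}^{(w)}\in\{\pm1\pm\mathrm i\}$. It sends these $4m$ bits together with its basic summaries.

**Step 2. Recovery of the imbalances:** The server sets $\hat J_1=0$ and, for $k\ge2$,

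$$\hat J_k^{(w)}=\frac1\omega\arg\Big(\frac1m\sum_{j=1}^m z_{k,j}^{(w)}\,\overline{z_{1,j}^{(w)}}\Big),$$

where $\arg\in(-\pi,\pi]$ and $\arg0=0$. When two studies select the same anchor, its phase cancels. Otherwise the product has mean zero. The server therefore does not need to know which anchors agree.

**Step 3. Aggregation:** Let $C_1=q^2/(2^{21}K\Lambda^4)$.

**Definition 6 (Sketch Federation).** With $\gamma=C_1\kappa$,

$$\hat\tau_{\rm Sketch}=\sum_k\frac{n_k}{n}\Big[\hat c_k^\top\hat\psi_k-(\hat c_k-\hat b_k)^\top\hat J_k\Big].$$

No knowledge of $\mu$, $\Sigma$, $\beta$, $G$ or $\sigma^2$ is used. For $\kappa=0$, the estimator reduces to Meta-Arm.

### 3.2 Comparison of the Federated Estimators

**Table 1.** Asymptotic variances and communication costs. The first three rows are from KBJ, who take $d$ fixed. The next two variances are ours; the last row requires $B\gg d^2/n$.

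| Estimator | Regime | Variance | Rounds | Cost per study |
|---|---|---|---|---|
| Meta-IVW | $d$ fixed | $V_{\text{Meta-IVW}}$ | 1 | $O(1)$ floats |
| One-shot SW / IVW | $d$ fixed | $V_{\rm pool}$ | 2 | $O(d)$ / $O(d^2)$ floats |
| Gradient descent | $d$ fixed | $V_{\rm pool}$ | $T+1$ | $O(Td)$ floats |
| Meta-Arm | $d\ll n$ | $\mathcal V(0)$ | 1 | $O(1)$ floats |
| Meta-Anc | $d\ll\sqrt n$ | $V_{\rm pool}$ | 1 | one number |
| Sketch | $d\ll n$ | $V_{\rm pool}$ | 1 | $O(B/K)$ bits |

**Theorem 2 (proof in Appendices B.4 to B.6).** Assume Conditions 1 and 2, and let $C_2=3K^2/\sigma^2$.

(i) The sketch estimator uses one round and, for $n\ge64$, at most $B$ bits. It satisfies

$$\mathbb V^\infty(\hat\tau_{\rm Sketch})\le\mathcal V(C_1\kappa).$$

If $\kappa=\infty$, then $\hat\tau_{\rm Sketch}=\hat\tau_{\rm pool}+o_P(n^{-1/2})$.

(ii) Every estimator $\hat\tau$ computed by a $B$-bit protocol satisfies

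$$\mathbb V^\infty(\hat\tau)\ge\mathcal V(C_2\kappa).$$

This bound already holds over Gaussian laws with $\Sigma=I$ and $\mu\in[-1,1]^d$, even when $G$ and $\sigma^2$ are known.

Write $V^\star$ for the infimum of $\mathbb V^\infty$ over all $B$-bit protocols. Theorem 2 and Proposition 1 refine (1) into

$$V_{\rm pool}\le\mathcal V(C_2\kappa)\le V^\star\le\mathcal V(C_1\kappa)\le\mathcal V(0)\le V_{\text{Meta-IVW}}\le V_{\text{Meta-SW}}.$$

Combining this chain with (5) gives the following.

**Corollary 1 (Cost of pooled-data precision).** Assume Conditions 1 and 2, and (6).

(a) $V^\star=V_{\rm pool}$ if and only if $B\gg d^2/n$.

(b) If $B\ll d^2/n$, then $V^\star=\mathcal V(0)$, and Meta-Arm attains it.

(c) For finite $\kappa$, the quantity $(1+\kappa)(V^\star-V_{\rm pool})$ lies between two positive constants that do not depend on $\kappa$.

**Special case: no gap to close.** If (6) fails, for instance because all studies use the same treatment probability, then $\mathcal V$ is constant. Meta-Arm then attains $V_{\rm pool}$ for every $d=o(n)$.

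**Example.** Take two studies of equal size with $p_1=0.9$, $p_2=0.1$ and $\sigma^2=1$. Let $\beta^{(0)}=\beta^{(1)}$ have unit $\Sigma$-norm. Both meta-analysis estimators of KBJ have variance $100/9\approx11.1$, while (3) gives

$$\mathcal V(\gamma)=4+\frac{32}{17+25\gamma}.$$

The optimal variance is $100/17\approx5.9$ for $B\ll d^2/n$, and $4$ for $B\gg d^2/n$.

## 4 CONCLUSION

For trials of one population, pooled-data precision does not require transmitting the outcome model. Its cost is governed by $d^2/n$, and additional rounds save at most a constant factor. Appendix A summarizes the resulting choice of estimator.

The constants $C_1$ and $C_2$ are far apart, so the exact optimum for $0<\kappa<\infty$ remains open. The anchored and sketch estimators need shared randomness, and we have no polynomial-time implementation of the Poisson anchors in growing dimension. Finally, our guarantees are asymptotic and, like (1), rely on homogeneity across studies.

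# Supplementary Materials

## A DECISION DIAGRAM

```
Does (6) hold?
├─ no:  Meta-Arm attains the pooled variance
└─ yes: is d ≪ √n?
        ├─ yes: Meta-Anc attains the pooled variance
        └─ no:  B ≫ d²/n   Sketch attains the pooled variance
                B ≍ d²/n   Sketch has excess variance of optimal order
                B ≪ d²/n   Meta-Arm is optimal
```

## B PROOFS

Write $\xi_i=X_i-\mu$ and $\bar\xi_k=\bar X_k-\mu$. Let $\bar\varepsilon_k\in\mathbb R^2$ contain the mean errors in the two arms of study $k$.

### B.1 Properties of the variance curve

**Proof of Proposition 1.** We first show that

$$\mathcal V(\gamma)=a^\top Ga+\min_{\sum_k\rho_kc_k=a}\ \sum_k\rho_k\big[c_k^\top D_kc_k+(c_k-a)^\top G_\gamma(c_k-a)\big]. \tag{8}$$

Under the constraint, the sum equals $\sum_k\rho_kc_k^\top(D_k+G_\gamma)c_k-a^\top G_\gamma a$. This is strictly convex and is minimized when $(D_k+G_\gamma)c_k$ does not depend on $k$. The minimizer is therefore given by (4), and (8) follows.

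The matrix $G_\gamma$ is nonincreasing in $\gamma$, hence so is $\mathcal V$. We have $\Omega_\infty=\sigma^2\operatorname{diag}(1/(1-p),1/p)$, which gives $\mathcal V(\infty)=V_{\rm pool}$.

At $\gamma=0$, restrict (8) to $c_k=t_ka$ with $\sum_k\rho_kt_k=1$. The value becomes $\sum_k\rho_kt_k^2V_k$. Its minimum is $V_{\text{Meta-IVW}}$, and the choice $t_k=1$ gives $V_{\text{Meta-SW}}$.

Next, $\mathcal V(\gamma)-V_{\rm pool}$ is the constrained minimum of $f+g_\gamma$, where

$$f(c)=\sum_k\rho_kc_k^\top D_kc_k-\frac{\sigma^2}{p(1-p)},\qquad g_\gamma(c)=\sum_k\rho_k(c_k-a)^\top G_\gamma(c_k-a).$$

Both terms are nonnegative on the constraint set. There, $f$ vanishes only at

$$c_k^\infty=a+\frac{p_k-p}{p(1-p)}\,(p,\,1-p)^\top.$$

Since the minimum is attained, $\mathcal V(0)>V_{\rm pool}$ exactly when $g_0(c^\infty)>0$, which is (6).

The inequality $G_\gamma\succeq G/(1+\gamma\|G\|)$ gives $f+g_\gamma\ge(f+g_0)/(1+\gamma\|G\|)$, which proves the left side of (5). Evaluating at $c^\infty$ and using $G_\gamma\preceq I/\gamma$ proves the right side. ∎

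The next identities serve in both the upper and the lower bound.

**Lemma 1.** Let $h=(\Omega_\gamma+G-G_\gamma)a$. Then

$$\sum_k\rho_kc_k=\sum_k\rho_kb_k=a,\qquad D_kc_k+Gb_k=h,\qquad a^\top h=\mathcal V(\gamma)=V_{\rm lin}+V_{\rm com}.$$

Here $V_{\rm lin}=\sum_k\rho_k(c_k^\top D_kc_k+b_k^\top Gb_k)$. The term $V_{\rm com}$ is zero for $\gamma\in\{0,\infty\}$, and otherwise

$$V_{\rm com}=\gamma\sum_k\rho_k\|G(b_k-a)\|^2=\frac1\gamma\sum_k\rho_k\|c_k-b_k\|^2.$$

*Proof.* The two weighted sums follow from (4). Since $Gb_k=Ga+G_\gamma(c_k-a)$ and $(D_k+G_\gamma)c_k=\Omega_\gamma a$, we get $D_kc_k+Gb_k=h$. Using $\sum_k\rho_k(c_k-b_k)=0$,

$$a^\top h=\sum_k\rho_kc_k^\top(D_kc_k+Gb_k)=V_{\rm lin}+\sum_k\rho_k(c_k-b_k)^\top G(b_k-a).$$

For $\gamma=\infty$ we have $b_k=a$. For finite $\gamma$ we have $c_k-b_k=\gamma G(b_k-a)$. Both cases give the stated $V_{\rm com}$. ∎

### B.2 Properties of the local estimators

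We use the following case of Oliveira (2013, Theorem 3.1). Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be i.i.d., with $\mathbb E\xi\xi^\top=\Sigma$ and $\mathbb E(v^\top\xi)^4\le\Lambda\|v\|_\Sigma^4$ for all $v$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\frac1N\sum_i\xi_i\xi_i^\top\succeq\Big(1-7\sqrt{\Lambda\,\frac{d+2\ln(2/\delta)}{N}}\Big)\Sigma. \tag{9}$$

**Lemma 2.** Along every regular sequence:

(a) The norms $\|\hat\beta_k^{(w)}-\beta^{(w)}\|$ and $\|\bar\xi_k\|$ are $O_P(\sqrt{d/n})$. With $R$ as in (7), they are all at most $R/2$ with probability tending to one.

(b) If $v$ is a function of the covariates and $\|v\|=o_P(1)$, then $v^\top(\hat\beta_k^{(w)}-\beta^{(w)})=o_P(n^{-1/2})$.

(c) $\hat\psi_k=\psi+\bar\varepsilon_k+\beta^\top\bar\xi_k+o_P(n^{-1/2})$.

(d) $\hat G\to G$ and $\hat\sigma^2\to\sigma^2$ in probability.

*Proof.* Fix a cell $(k,w)$. Let $\tilde X$ be its centered design matrix, and let $S=\tilde X^\top\tilde X$. The cell mean $\bar\xi_k^{(w)}$ has squared norm $O_P(d/n)=o_P(1)$. So (9), with $\delta=1/n$, gives

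$$S\succeq\frac{qn}{2\Lambda}I$$

with probability tending to one. We work on this event, which depends only on the covariates. Given the covariates, the error $e=\hat\beta_k^{(w)}-\beta^{(w)}=S^{-1}\tilde X^\top\varepsilon$ has mean zero and covariance $\sigma^2S^{-1}$. This proves (b).

For (a), the conditional mean of $\|e\|^2$ is at most $2\Lambda^2d/(qn)\le R^2/8$. Write $\|e\|^2=\varepsilon^\top N\varepsilon$ with $N=\tilde XS^{-2}\tilde X^\top$. Its conditional variance is

$$\sum_iN_{ii}^2\operatorname{Var}(\varepsilon_i^2\mid X_i)+2\sigma^4\sum_{i\ne j}N_{ij}^2\le\Lambda\sigma^4\operatorname{tr}S^{-2}=O(d/n^2).$$

Similarly, $\mathbb E\|\bar\xi_k\|^2\le\Lambda d/n_k\le R^2/8$ for large $n$. Since $\mathbb E\|\xi\|^4=O(d^2)$,

$$\operatorname{Var}\|\bar\xi_k\|^2\le n_k^{-3}\,\mathbb E\|\xi\|^4+2n_k^{-2}\operatorname{tr}\Sigma^2=O(d/n^2).$$

By Chebyshev's inequality, either squared norm exceeds $R^2/4$ with probability $O(d/d_*^2)\to0$.

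For (c), the remainder in arm $w$ equals $(\bar\xi_k-\bar\xi_k^{(w)})^\top e$, so (b) applies.

For (d), bounded fourth moments give $\beta^\top\hat\Sigma_1\beta\to G$. In study 1, the conditional mean of $e^\top\hat\Sigma_1e$ is $\sigma^2\operatorname{tr}(S^{-1}\hat\Sigma_1)=O_P(d/n)$. The Cauchy–Schwarz inequality then gives $\hat G\to G$. The residual sum of squares is $\sum_i\varepsilon_i^2$ minus a nonnegative term of mean at most $(d+1)\sigma^2$, so $\hat\sigma^2\to\sigma^2$. ∎

Clipping and rounding the basic summaries do not affect (c) or (d). The proof of (c) also applies to the pooled sample, and yields

$$\hat\tau_{\rm pool}-\tau=\sum_k\rho_k\big[(c_k^\infty)^\top\bar\varepsilon_k+a^\top\beta^\top\bar\xi_k\big]+o_P(n^{-1/2}). \tag{10}$$

The vectors $\sqrt{n_k}\,\bar\varepsilon_k$ and $\sqrt{n_k}\,\beta^\top\bar\xi_k$ are centered and uncorrelated, and their covariances tend to $D_k$ and $G$. The pairs are independent across studies. By Lyapunov's theorem they are jointly asymptotically normal. Hence $\sqrt n(\hat\tau_{\rm pool}-\tau)\to\mathcal N(0,V_{\rm pool})$.

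### B.3 The anchored estimator

**Lemma 3.** For fixed $v,v'\in\mathbb R^d$, the anchors at scale $s$ satisfy:

(a) $A(v)-v$ has mean zero and covariance $s^2I$.

(b) $\mathbb P(A(v)\ne A(v'))\le\|v-v'\|/s$.

(c) Given $A(v)=A(v')$, the law of this common value is symmetric about $(v+v')/2$.

*Proof.* The anchor $A(v)$ is uniform on a ball of radius $s\sqrt{d+2}$ around $v$, which gives (a).

The earliest point in the union of the balls around $v$ and $v'$ is uniform on that union. The anchors agree exactly when this point lies in the intersection. The intersection is symmetric about the midpoint, which gives (c).

Every line parallel to $v-v'$ meets the part of one ball outside the other in a set of length at most $\|v-v'\|$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is

$$\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le\sqrt{\frac{d+1}{2\pi}},$$

by log-convexity of the gamma function. So each ball has at most a fraction $\|v-v'\|/(s\sqrt{2\pi})$ of its volume outside the other. Adding the two fractions gives (b). ∎

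**Proof of Theorem 1(i).** By Lemma 2(a),

$$\|\hat\beta_k^{(w)}-\hat\beta_1^{(w)}\|/s=O_P(\sqrt d\,n^{-1/4})=o_P(1).$$

By Lemma 3(b), with probability tending to one, $A_k^{(w)}=A_1^{(w)}$ for all $k$ and $w$. We work on this event.

Lemma 3(a), applied conditionally on the data, gives

$$\bar\xi_k^\top(A_1^{(w)}-\hat\beta_1^{(w)})=O_P(s\sqrt{d/n})=o_P(n^{-1/2}).$$

Lemma 2(b) gives the same order for $\bar\xi_k^\top(\hat\beta_1^{(w)}-\beta^{(w)})$. Hence, by Lemma 2(c),

$$\hat\psi_k^{(w)}-\bar X_k^\top A_k^{(w)}=\big(\psi^{(w)}-\mu^\top A_1^{(w)}\big)+\bar\varepsilon_k^{(w)}+o_P(n^{-1/2}).$$

The first term is common to all studies. It cancels exactly from the weighted average, because $\sum_kn_k(\hat p_k-\hat p)=0$. Expanding $\hat\tau_k$ by Lemma 2(c) leaves

$$\hat\tau_{\text{Meta-Anc}}-\tau=\sum_k\frac{n_k}n\Big[\frac{\hat p_k}{\hat p}\bar\varepsilon_k^{(1)}-\frac{1-\hat p_k}{1-\hat p}\bar\varepsilon_k^{(0)}+a^\top\beta^\top\bar\xi_k\Big]+o_P(n^{-1/2}).$$

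This agrees with (10) up to $o_P(n^{-1/2})$. ∎

For the grid of Remark 1, $A(v)-v$ is centered with covariance $s^2I/12$. The probability of disagreement is at most $\|v-v'\|_1/s\le\sqrt d\,\|v-v'\|/s$. The same proof then needs $d/(s\sqrt n)\to0$ and $s^2d\to0$. Both hold for $s=n^{-1/6}$ and $d\ll n^{1/3}$.

### B.4 The sketch estimator

**Lemma 4.** Suppose that $\|v-v'\|\le R$ and $\|x-x'\|\le R$. Let $z$ and $z'$ be produced by Step 1 from the slope and mean pairs $(v,x)$ and $(v',x')$, using the same copy of $(A,\phi)$. Then, for some real $r\ge1/2$,

$$\mathbb E\big[z\overline{z'}\big]=r\,e^{\mathrm i\omega J},\qquad J=\tfrac12(v+v')^\top(x-x').$$

*Proof.* Averaging over the private signs gives $\mathbb E[z\overline{z'}]=\mathbb Ee^{\mathrm i(\Phi-\Phi')}$. If the anchors differ, their phases are independent and uniform, so this case contributes zero. Let $\mathcal E$ be the event of agreement, and put

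$$t=\omega\Big(A(v)-\frac{v+v'}2\Big)^\top(x-x').$$

Then $\mathbb E[z\overline{z'}]=e^{\mathrm i\omega J}\,\mathbb E[\mathbf 1_{\mathcal E}e^{\mathrm it}]$. By Lemma 3(c), the last expectation is the real number $r=\mathbb E[\mathbf 1_{\mathcal E}\cos t]$. By Lemma 3(a), Lemma 3(b) and (7),

$$r\ge\mathbb P(\mathcal E)-\frac{\mathbb Et^2}2\ge\frac34-\frac{\omega^2}2\Big(s^2R^2+\frac{R^4}4\Big)=\frac34-\frac{65}{512}>\frac12.\qquad∎$$

**Proof of Theorem 2(i).**

*Communication.* The sketches use $4Km\le B/2$ bits. There are at most $4K$ basic summaries, each using at most $2\log_2n+3$ bits. For $n\ge64$, their total is at most $10K\log_2n\le B/2$.

*Accuracy of $\hat J_k$.* Suppose $\kappa>0$, and recall that $\gamma=C_1\kappa$. Since $m\to\infty$,

$$\nu_n:=\frac{16n}{m\omega^2}=\frac{2^{18}\Lambda^4}{q^2}\max\Big(\frac{d^2}{nm},\frac1{\sqrt m}\Big)\longrightarrow\frac1\gamma,\qquad \frac\omega{\sqrt n}=O(m^{-1/4})\longrightarrow0. \tag{11}$$

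Fix $k\ge2$ and an arm $w$. By Lemma 2(b),

$$J:=\tfrac12(\hat\beta_k^{(w)}+\hat\beta_1^{(w)})^\top(\bar X_k-\bar X_1)=(\bar\xi_k-\bar\xi_1)^\top\beta^{(w)}+o_P(n^{-1/2}).$$

In particular $J=O_P(n^{-1/2})$, so $\omega J=o_P(1)$ by (11).

Let $\mathcal D$ be the event that all norms in Lemma 2(a) are at most $R/2$. Condition on data in $\mathcal D$. The $m$ products in Step 2 are then i.i.d. and have modulus 2. By Lemma 4, their average can be written $e^{\mathrm i\omega J}(r+\zeta)$, where

$$r\ge\tfrac12,\qquad \mathbb E(\zeta\mid\text{data})=0,\qquad \mathbb E(|\zeta|^2\mid\text{data})\le4/m.$$

With probability tending to one, $\mathcal D$ holds, $|\omega J|\le1$ and $|\zeta|\le1/4$. The argument then does not wrap around, and

$$\hat J_k^{(w)}=J+\frac{\arg(1+\zeta/r)}\omega=J+\frac{\operatorname{Im}\zeta}{r\omega}+O\Big(\frac{|\zeta|^2}\omega\Big).$$

The remainder is $O_P(1/(m\omega))=O_P(\sqrt{\nu_n/(nm)})=o_P(n^{-1/2})$.

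Define $\eta_k^{(w)}=\operatorname{Im}\zeta/(r\omega)$ on $\mathcal D$ and zero elsewhere, and set $\eta_1=0$. We have shown that

$$\hat J_k=\beta^\top(\bar\xi_k-\bar\xi_1)+\eta_k+o_P(n^{-1/2}). \tag{12}$$

Given the data, $\eta_k$ is centered. Its two coordinates are conditionally independent, each with variance at most $\nu_n/n$.

*Variance.* The estimated weights satisfy $\sum_k(n_k/n)\hat c_k=a$ exactly. Therefore

$$\hat\tau_{\rm Sketch}-\tau=\sum_k\frac{n_k}n\big[\hat c_k^\top(\hat\psi_k-\psi)-(\hat c_k-\hat b_k)^\top\hat J_k\big].$$

The weights are consistent by Lemma 2(d), and they multiply terms of order $O_P(n^{-1/2})$. We may thus replace them by their limits. Using Lemma 2(c), (12) and $\sum_k\rho_k(c_k-b_k)=0$, we get

$$\hat\tau_{\rm Sketch}-\tau=\sum_k\rho_k\big[c_k^\top\bar\varepsilon_k+b_k^\top\beta^\top\bar\xi_k\big]-\sum_k\rho_k(c_k-b_k)^\top\eta_k+o_P(n^{-1/2}). \tag{13}$$

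The two sums are uncorrelated. After multiplication by $n$, the second moment of the first tends to $V_{\rm lin}$. By Jensen's inequality, that of the second is at most $\nu_n\sum_k\rho_k\|c_k-b_k\|^2$, which tends to $V_{\rm com}$ by (11).

If $\kappa=0$, then $\hat c_k=\hat b_k$. In that case (13) holds without its second sum, directly from Lemma 2.

The function $t\mapsto\min(t^2,M)$ is bounded and Lipschitz, so the remainder in (13) does not affect Definition 1. Lemma 1 now gives $\mathbb V^\infty(\hat\tau_{\rm Sketch})\le\mathcal V(\gamma)$. If $\kappa=\infty$, then $\nu_n\to0$, $b_k=a$ and $c_k=c_k^\infty$, so (13) reduces to (10). ∎

### B.5 What a transcript reveals about an inner product

The next lemma is an infinitesimal form of inequality (10) in Hadar et al. (2019). We include a direct proof.

**Lemma 5.** Let $U,U'$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $\Pi$ take at most $2^B$ values, and suppose that $U$ and $U'$ are also independent given $\Pi$. Then

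$$\mathbb E\big[\mathbb E(U^\top U'\mid\Pi)^2\big]\le2B\ln2.$$

*Proof.* Let $C$ and $C'$ be the covariance matrices of $U$ and $U'$ given $\Pi$. They are positive definite because the conditional laws have densities. Conditional independence gives $\operatorname{Var}(U^\top U'\mid\Pi)\ge\operatorname{tr}(CC')$. Applying $x\ge1+\ln x$ to the eigenvalues of $C^{1/2}C'C^{1/2}$ gives

$$\operatorname{tr}(CC')\ge N+\ln\det C+\ln\det C'.$$

The Gaussian law maximizes entropy for a given covariance. Hence $-\mathbb E\ln\det C\le2I(U;\Pi)$, where $I$ is mutual information in nats, and likewise for $U'$. Since $U^\top U'$ has mean zero and variance $N$, the law of total variance yields

$$\mathbb E\big[\mathbb E(U^\top U'\mid\Pi)^2\big]\le2I(U;\Pi)+2I(U';\Pi)\le2I(U,U';\Pi)\le2B\ln2.$$

The middle inequality uses the independence of $U$ and $U'$. ∎

### B.6 Lower bound for all protocols

**Proof of Theorem 2(ii).** From Condition 2, we use only that $B\to\infty$ and $nB/d^2\to\kappa$. Let $\gamma=C_2\kappa$, and take $c_k,b_k,h$ from Lemma 1. In Steps 1 to 4 we assume $\kappa<\infty$, so that $d^2/n\to\infty$.

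**Step 1. The prior.** Let $X\sim\mathcal N(\mu,I)$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$. The density $\cos^2(\pi t/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Fix $\alpha>0$, and draw independently:

- the two coordinates of $\sqrt n\,\psi/\alpha$ from this density;
- the $d$ coordinates of $\mu$ from this density;
- a matrix $\Gamma\in\mathbb R^{d\times2}$ with i.i.d. $\mathcal N(0,1/d)$ entries.

Set $\beta=\Gamma G^{1/2}$, so that $\mathbb E\|\beta^\top\beta-G\|^2=O(1/d)$. Let $\lambda$ be the density of $\theta=(\psi,\mu,\Gamma)$, and put $\ell_\psi=\nabla_\psi\ln\lambda$ and $\ell_\mu=\nabla_\mu\ln\lambda$. Expectations now include the prior, and $\|\cdot\|_2$ denotes the $L^2$ norm.

Clip $\hat\tau$ to $[-2\alpha/\sqrt n,2\alpha/\sqrt n]$, an interval that contains $\tau$. Let $\Delta$ be the clipped estimate minus $\tau$. Then

$$n\Delta^2\le\min\{n(\hat\tau-\tau)^2,16\alpha^2\}. \tag{14}$$

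**Step 2. Integration by parts.** Let $L_k$ be the likelihood of study $k$. Put $L_{-k}=\prod_{l\ne k}L_l$ and $f=\lambda\prod_kL_k$. The scores of $L_k$ in $\psi$, $\mu$ and $\beta$ are, respectively, $e_k\in\mathbb R^2$, $u_k\in\mathbb R^d$ and $F_k\in\mathbb R^{d\times2}$, where

$$e_k^{(w)}=\frac1{\sigma^2}\sum_{H_i=k,\,W_i=w}\varepsilon_i,\qquad u_k=\sum_{H_i=k}\xi_i-\beta e_k,\qquad F_k^{(w)}=\frac1{\sigma^2}\sum_{H_i=k,\,W_i=w}\xi_i\varepsilon_i.$$

For fixed data and protocol randomness, $\Delta$ depends on $\theta$ only through $-a^\top\psi$. Integrating by parts in $\psi$ gives

$$\mathbb E\Big[\Delta\,h^\top\Big(\ell_\psi+\sum_ke_k\Big)\Big]=a^\top h=\mathcal V(\gamma). \tag{15}$$

Fix $k$. Let $\partial_j$ be the derivative in $\mu_j$. Let $\partial_j'$ be the derivative in row $j$ of $\Gamma$ along the direction $G^{1/2}b_k$. It moves row $j$ of $\beta$ along $Gb_k$, so

$$\partial_j'\ln L_l=(F_lGb_k)_j,\qquad \partial_j'\ln\lambda=-d\,(\beta b_k)_j.$$

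Define

$$N_k=\frac1{d\,f}\sum_{j=1}^d\Big[\partial_j\big(\lambda L_{-k}\,\partial_j'L_k\big)-\partial_j'\big(\lambda L_{-k}\,\partial_jL_k\big)\Big].$$

The function $fN_k$ is a sum of derivatives in $(\mu,\Gamma)$, on which $\Delta$ does not depend. Hence $\mathbb E[\Delta N_k]=0$.

There are no boundary terms here or in (15), because $\lambda$ vanishes on the boundary of its support in $(\psi,\mu)$ and has Gaussian decay in $\Gamma$. Fubini's theorem applies because $\Delta$ is bounded, the prior scores are square integrable, and the first two derivatives of $L_k$, divided by $L_k$, are polynomials in Gaussian variables.

The mixed derivatives $\partial_j\partial_j'L_k$ cancel in $N_k$. What remains is

$$N_k=b_k^\top\beta^\top u_k+\frac1d\,\ell_\mu^\top F_kGb_k+\frac1d\sum_{l\ne k}\big(u_l^\top F_k-u_k^\top F_l\big)Gb_k.$$

Every product of two likelihood scores now involves two different studies. This is what allows us to use the communication constraint.

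Let $P$ be the orthogonal projection onto the column space of $\beta$. Put $Q=I-P$ and $g_{kl}=G(b_k-b_l)$. Adding $\sum_k\mathbb E[\Delta N_k]=0$ to (15) gives

$$\mathcal V(\gamma)=\mathbb E\big[\Delta\,(Z_{\rm lin}+Z_{\rm com}+Z_{\rm rem}+h^\top\ell_\psi)\big], \tag{16}$$

where, with sums over ordered pairs $k\ne l$,

$$Z_{\rm lin}=\sum_k\big(h^\top e_k+b_k^\top\beta^\top u_k\big),\qquad Z_{\rm com}=\frac1d\sum_{k\ne l}u_l^\top QF_kg_{kl},$$

$$Z_{\rm rem}=\frac1d\sum_{k\ne l}u_l^\top PF_kg_{kl}+\frac1d\sum_k\ell_\mu^\top F_kGb_k.$$

**Step 3. Terms bounded without the protocol.** We have

$$Z_{\rm lin}=\sum_k\big[(h-\beta^\top\beta\,b_k)^\top e_k+n_k\,b_k^\top\beta^\top\bar\xi_k\big].$$

Given $\theta$, the vectors $e_k$ and $\bar\xi_k$ are centered and independent, and $\operatorname{Cov}(e_k)/n_k\to D_k^{-1}$. Since $h-Gb_k=D_kc_k$ by Lemma 1,

$$\|Z_{\rm lin}\|_2^2/n\to V_{\rm lin}. \tag{17}$$

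For fixed $g\in\mathbb R^2$, and given $\theta$, the vector $F_kg$ is centered with covariance at most $n_k\|g\|^2\sigma^{-2}I$. It is conditionally independent of $u_l$ for $l\ne k$. As $P$ has rank at most two, $\mathbb E\|Pu_l\|^2=O(n)$. Also $\mathbb E\|\ell_\mu\|^2=\pi^2d$. Therefore

$$\|Z_{\rm rem}\|_2^2=O\Big(\frac{n^2}{d^2}+\frac nd\Big)=o(n),\qquad \|h^\top\ell_\psi\|_2=\frac{\pi\|h\|\sqrt n}\alpha. \tag{18}$$

**Step 4. The communication constraint.** Let $\mathcal G$ be generated by $\theta$, the seed, all $\varepsilon_i$ and all $P\xi_i$. Given $\mathcal G$, the vectors $Q\xi_i$ are i.i.d. $\mathcal N(0,Q)$, so the $K$ datasets are independent.

Given the seed and the data, the probability of a transcript is a product of $K$ factors, each depending on one dataset. The datasets therefore remain independent given $(\mathcal G,\Pi)$.

Fix $k\ne l$. Given $\mathcal G$, the vectors $Qu_l$ and $QF_kg_{kl}$ are functions of datasets $l$ and $k$, respectively. They are centered Gaussian with covariances $n_lQ$ and $t_{kl}^2Q$, where

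$$t_{kl}^2=\frac1{\sigma^4}\sum_{H_i=k}\varepsilon_i^2\big(g_{kl}^{(W_i)}\big)^2,\qquad \mathbb E\,t_{kl}^2\le\frac{n_k\|g_{kl}\|^2}{\sigma^2}.$$

Apply Lemma 5 conditionally on $\mathcal G$, in the range of $Q$, and then average over $\mathcal G$. The case $t_{kl}=0$ is trivial. We obtain

$$\big\|\mathbb E(u_l^\top QF_kg_{kl}\mid\mathcal G,\Pi)\big\|_2^2\le\frac{2B\ln2}{\sigma^2}\,n_kn_l\|g_{kl}\|^2.$$

Set $\bar Z=\mathbb E(Z_{\rm com}\mid\mathcal G,\Pi)$. Use the Cauchy–Schwarz inequality over the $K(K-1)$ pairs, together with the identity $\sum_{k,l}\rho_k\rho_l\|g_{kl}\|^2=2\sum_k\rho_k\|G(b_k-a)\|^2$. This gives

$$\limsup_n\frac{\|\bar Z\|_2^2}n\le\frac{4\ln2\,K(K-1)\,\kappa}{\sigma^2}\sum_k\rho_k\|G(b_k-a)\|^2\le V_{\rm com}, \tag{19}$$

because $4\ln2<3$ and $\gamma=3K^2\kappa/\sigma^2$.

The error $\Delta$ is a function of $(\mathcal G,\Pi)$, so we may replace $Z_{\rm com}$ by $\bar Z$ in (16). Moreover, $Z_{\rm lin}$ is $\mathcal G$-measurable and $\mathbb E(\bar Z\mid\mathcal G)=0$, so these two variables are orthogonal. By (16) to (19) and Lemma 1,

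$$\mathcal V(\gamma)\le\sqrt n\,\|\Delta\|_2\Big(\sqrt{\mathcal V(\gamma)}+\frac{\pi\|h\|}\alpha+o(1)\Big). \tag{20}$$

**Step 5. The case $\kappa=\infty$.** Here $b_k=a$ and $V_{\rm lin}=\mathcal V(\infty)$. Keep the priors on $\psi$ and $\mu$, but fix $\beta$ with $\beta^\top\beta=G$, which is possible since $d\ge2$. Integration by parts gives $\mathbb E[\Delta(\beta a)^\top\nabla_\mu\ln f]=0$. Adding this to (15) yields

$$\mathcal V(\infty)=\mathbb E\big[\Delta\,(Z_{\rm lin}+h^\top\ell_\psi+(\beta a)^\top\ell_\mu)\big].$$

The variable $(\beta a)^\top\ell_\mu$ has $L^2$ norm $\pi\|\beta a\|=O(1)$. So (20) holds in this case too.

**Step 6. From the prior to a regular sequence.** In both cases, the set of parameters with $\|\beta^\top\beta-G\|\le n^{-1/8}$ has prior probability tending to one. Since $n\Delta^2$ is bounded, we can choose in this set a parameter $\theta_n$ at which the mean of $n\Delta^2$ is at least its prior average minus $o(1)$.

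For large $n$, the resulting laws satisfy Condition 1 and $|\tau|\le2\alpha/\sqrt n$. Along this sequence, (14) and (20) give

$$\liminf_n\ \mathbb E_{\theta_n}\min\{n(\hat\tau-\tau)^2,16\alpha^2\}\ge\frac{\mathcal V(\gamma)^2}{\big(\sqrt{\mathcal V(\gamma)}+\pi\|h\|/\alpha\big)^2}. \tag{21}$$

Letting $\alpha\to\infty$ proves $\mathbb V^\infty(\hat\tau)\ge\mathcal V(\gamma)$. ∎

### B.7 Lower bound for sums of local reports

**Proof of Theorem 1(ii).** Let $\hat\tau=\sum_kT_k$. Since $d^2/n\to\infty$, we can choose integers $t\to\infty$ with $\log t=o(d^2/n)$.

Consider the following protocol. Study $k$ rounds $t\sqrt n\,T_k$ to the nearest integer and sends its residue modulo $t^2$. The server adds the residues, takes the representative in $(-t^2/2,t^2/2]$, and divides by $t\sqrt n$. Call the result $\hat\tau'$. This protocol uses $B=K\lceil2\log_2t\rceil$ bits. Thus $B\to\infty$ and $nB/d^2\to0$, so (21) applies to $\hat\tau'$ with $\gamma=0$.

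Fix $\alpha$, and suppose that $|\tau|\le2\alpha/\sqrt n$. If $n(\hat\tau-\tau)^2\le16\alpha^2$, the sum of the rounded integers has absolute value at most $6\alpha t+K$. For large $n$ this is below $t^2/2$, so $\sqrt n\,|\hat\tau'-\hat\tau|\le K/t$. If instead $n(\hat\tau-\tau)^2>16\alpha^2$, the truncated loss of $\hat\tau$ is already maximal. In both cases,

$$\min\{n(\hat\tau'-\tau)^2,16\alpha^2\}\le\min\{n(\hat\tau-\tau)^2,16\alpha^2\}+o(1),$$

with a deterministic $o(1)$. Hence (21) also holds for $\hat\tau$. Letting $\alpha\to\infty$ gives $\mathbb V^\infty(\hat\tau)\ge\mathcal V(0)$. ∎
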